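# Typical Norms Make All Linear Contractions of a Separable Banach Space Uniformly Ergodic, with Applications to Nonexpansive Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional separable Banach space. We prove that, for a residual set of equivalent norms, the only operators whose Hausdorff measure of noncompactness equals their norm are the multiples of the identity. For these norms every linear contraction is uniformly ergodic, and its averaged iterates converge geometrically in operator norm. Reflexivity is not required. For typical norms we also prove strong convergence of the Mann and viscosity iterations for nonexpansive self-mappings of $E$ that have compact increments and a bounded orbit. If $E$ is superreflexive, the condition on increments can be omitted.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a Banach space $E$. We call $T:C\to C$ nonexpansive when
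$$\|Tx-Ty\|\le\|x-y\|,\qquad x,y\in C. \tag{1.1}$$
The set $C$ is a nonexpansive retract if some nonexpansive $Q_C:E\to C$ fixes every point of $C$. A linear contraction is a linear operator of norm at most one.

Zheng and Shi [1] obtained strong convergence of an iteration for strict pseudocontractions on sunny nonexpansive retracts. Like most results of this kind, theirs needs an anchor term in the iteration and strong geometric assumptions on $E$, which imply reflexivity.

There are good reasons for both. Without an anchor, the Mann iteration converges weakly in uniformly convex spaces with a Fréchet differentiable norm [2], but norm convergence fails even in $\ell_2$ [3]; see also [4]. Without reflexivity, an anchor does not help even for linear mappings, as the shift on $\ell_1$ shows.

For linear mappings this is a question of ergodic theory. An operator is *mean ergodic* if its Cesàro means converge pointwise, and *uniformly ergodic* if they converge in operator norm. Fonf, Lin and Wojtaszczyk [5] proved two characterizations for spaces with a basis: all power bounded operators are mean ergodic exactly when the space is reflexive, and all are uniformly ergodic exactly when it is finite-dimensional.

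Sucheston [6] had asked whether mean ergodicity of all *contractions* implies reflexivity. A negative answer was given in [7] by renorming separable real spaces that are quasi-reflexive of order one. The renormings of $\ell_1$ [8] and $c_0$ [9] with the fixed point property give further examples.

We show that much more holds in every separable space, and for most norms. Say that a *typical* norm has a property if the equivalent norms that lack it form a set of first category. For infinite-dimensional separable $E$ and a typical norm, we prove the following.

1. Every linear contraction is uniformly ergodic. If $E^*$ is separable, so is every linear contraction on $E^*$ (Theorem 3.4).
2. Every nonexpansive $T:E\to E$ with compact increments is either condensing or of the form $x\mapsto\lambda x+b$ with $|\lambda|=1$ (Theorem 3.2). Mappings with compact increments include all sums of an affine mapping and a compact Lipschitz mapping.
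3. If $E$ is real and superreflexive, every nonexpansive $T:E\to E$ other than the identity is demicompact (Theorem 3.6).

Statements 1 and 2 hold for real or complex scalars and apply to $c_0$, $L_1[0,1]$ and $C[0,1]$. Statement 3 shows that, for mappings defined on the whole space or on a nonexpansive retract, the failure of strong convergence in $\ell_2$ is exceptional among equivalent norms.

Statement 2 strengthens Bellenot's theorem that separable real spaces have renormings whose only surjective linear isometries are $\pm I$ [10]. A finite-dimensional precedent is the absence of nontrivial norm-one projections for typical norms [11]. The generic convergence theorems of [12] fix the norm and vary the mapping, whereas we vary the norm and treat all the mappings at once. We borrow the category scheme of [13] and the auxiliary rotund norms of [14]. The main step is to add a short segment to the unit ball.

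Changing the norm changes the class of nonexpansive mappings, so our results do not improve the behavior of a given Hilbert space iteration. We also do not treat arbitrary closed convex domains.

## 2. Preliminaries

Throughout, $E$ is separable and infinite-dimensional. Scalars are real, except that Lemma 2.2 and results 3.1–3.4 also allow complex scalars. We write $\mathbb D$ for the set of scalars of modulus at most one. Recall that $E$ is superreflexive if it has an equivalent uniformly convex norm, and that $E^*$ then has one too.

Let $\mathcal N(E)$ be the set of equivalent norms on $E$, with the complete metric
$$d(N,N')=\sup_{x\ne0}\left|\log\frac{N(x)}{N'(x)}\right|. \tag{2.1}$$
The map $N\mapsto N^*$ is an isometry of $\mathcal N(E)$ onto the set of equivalent dual norms on $E^*$.

**Lemma 2.1** (see [13]). *A typical norm on $E$ is smooth. If $E$ is superreflexive, a typical norm is uniformly convex and uniformly smooth.*

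*Proof.* We recall the argument. Put $\Delta_N(x,y)=2N(x)^2+2N(y)^2-N(x+y)^2\ge0$ and fix $\nu\in\mathcal N(E)$. Let $\mathcal G_j$ be the union of the open balls of radius $\sigma^2/j$ about the norms $(N_0^2+\sigma^2\nu^2)^{1/2}$, where $N_0\in\mathcal N(E)$ and $0<\sigma<1$. This set is open and dense.

If $N\in\mathcal G_j$, then $\Delta_\nu\le\sigma^{-2}\Delta_N+K/j$ on the unit ball of $N$, with an absolute constant $K$. Hence every $N\in\bigcap_j\mathcal G_j$ inherits strict or uniform convexity from $\nu$.

The same argument works within the dual norms on $E^*$. Since $E$ is separable, one of these is strictly convex. The assertions about smoothness follow by duality. □

For a bounded set $M$, the Hausdorff measure of noncompactness $\chi(M)$ is the infimum of those $r$ for which finitely many balls of radius $r$ cover $M$. It is unchanged by adding a nonempty compact set, and its value on a finite union is the largest of its values on the pieces. For every finite-dimensional subspace $F$,
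$$\chi(M)\le\sup_{x\in M}\operatorname{dist}(x,F). \tag{2.2}$$

A mapping $T$ is *condensing* if $\chi(TM)<\chi(M)$ whenever $M$ is bounded and $\chi(M)>0$. We call it *demicompact* if every bounded sequence with $x_n-Tx_n\to0$ has a convergent subsequence (compare [15]). A condensing mapping is demicompact, since such a sequence satisfies $\chi(\{Tx_n\})=\chi(\{x_n\})$.

We say that a Lipschitz mapping $T:E\to E$ has *compact increments* if, for each $y\in E$, the mapping $x\mapsto T(x+y)-Tx$ sends bounded sets to relatively compact sets. In that case
$$\chi(T(M+y))=\chi(TM) \tag{2.3}$$
for all bounded $M$ and all $y\in E$.

**Lemma 2.2.** *Continuous affine mappings and compact Lipschitz mappings have compact increments. So do the mappings $\sum x_ie_i\mapsto\sum\varphi_i(x_i)e_i$, where $(e_i)$ is an unconditional basis of $E$ and the $\varphi_i$ are uniformly Lipschitz with $\varphi_i(0)=0$. The property is preserved by linear combinations and compositions.*

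*Proof.* The affine and compact cases and linear combinations are immediate. The increments of a coordinatewise mapping lie in a compact set of the form $\{\sum a_ie_i:|a_i|\le K|y_i|\}$.

If $T_1$ has compact increments, a finite net argument shows that $\{T_1(z+w)-T_1z:z\in M,\ w\in W\}$ is relatively compact for bounded $M$ and compact $W$. Apply this with $z=T_2x$ and $w=T_2(x+y)-T_2x$ to treat $T_1T_2$. □

In a smooth space, the normalized duality mapping $J$ is single-valued and norm-to-weak* continuous. A retraction $Q$ of $E$ onto a set $F$ is sunny and nonexpansive exactly when
$$\langle x-Qx,J(p-Qx)\rangle\le0,\qquad x\in E,\ p\in F \tag{2.4}$$
(see [1, Lemma 2.1]). We also need the following known results.

**Lemma 2.3** (see [16]). *Let $U:E\to E$ be nonexpansive and $x_{n+1}=(1-\eta_n)x_n+\eta_nUx_n$, where $\eta_n\ge0$, $\sup\eta_n<1$ and $\sum\eta_n=\infty$. If $\{x_n\}$ is bounded, then $x_n-Ux_n\to0$.*

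**Lemma 2.4** (see [17]). *Let $\{x_n\}$ and $\{u_n\}$ be bounded, with $x_{n+1}=(1-\eta)x_n+\eta u_n$ and $0<\eta<1$. If $\limsup(\|u_{n+1}-u_n\|-\|x_{n+1}-x_n\|)\le0$, then $u_n-x_n\to0$.*

**Lemma 2.5** (see [18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.6** (see [19–21]). *Let $E$ be uniformly convex and let $U:E\to E$ be nonexpansive.*

(i) *If $x_n\rightharpoonup p$ and $x_n-Ux_n\to0$, then $Up=p$.*

(ii) *If $E$ is also uniformly smooth and $\operatorname{Fix}(U)\ne\emptyset$, then the means $m_n=\frac1n\sum_{i<n}U^ix$ converge weakly and $m_n-Um_n\to0$.*

## 3. Main Results

Fix a bounded injective operator $S:E\to\ell_2$ and a countable dense set $D\subset E\setminus\{0\}$. Let $\Gamma$ be the set of functionals $g(x)=\langle Sx,h\rangle$ with $\|h\|_2\le1$.

Let $|\cdot|$ be an equivalent norm with closed unit ball $B$, and let $k\in D$ and $t>0$. Denote by $|\cdot|_{k,t}$ the norm with unit ball
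$$B+t\,\mathbb Dk. \tag{3.1}$$
Its dual norm is $|f|^*+t|f(k)|$. It defines the same measure of noncompactness as $|\cdot|$, and it tends to $|\cdot|$ as $t\to0$.

For $k\in D$ and $j\in\mathbb N$, let $\mathcal O(k,j)$ consist of the norms $\|\cdot\|$ for which there are $N_0\in\mathcal N(E)$, $0<\sigma<1$ and $0<t<1/j$ such that
$$d(\|\cdot\|,|\cdot|_{k,t})<\delta,\quad\text{where}\quad |x|^2=N_0(x)^2+\sigma^2\|Sx\|_2^2,\quad\delta=\left(\frac{\sigma t}{j}\right)^2. \tag{3.2}$$
This set is a union of open balls, and it is dense because $|\cdot|_{k,t}\to N_0$ as $\sigma,t\to0$. Hence $\bigcap_{k,j}\mathcal O(k,j)$ is residual.

The first lemma says that if two balls have an intersection almost as noncompact as the balls themselves, their centers differ approximately by a multiple of $k$.

**Lemma 3.1.** *Assume (3.2), and compute balls and $\chi$ in the norm $\|\cdot\|$. Suppose that $M$ lies in both closed balls of radius $R>0$ about $y$ and $y'$, and that $\chi(M)\ge Re^{-2\delta}$. Then*
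$$|g(y'-y)|\le Re^{\delta}t\left(2|g(k)|+\frac9j\right),\qquad g\in\Gamma. \tag{3.3}$$

*Proof.* Put $R'=Re^\delta$. In the norm $|\cdot|_{k,t}$, every point of $M$ is within $R'$ of $y$ and of $y'$. In this norm, and hence in $|\cdot|$, the measure of noncompactness of $M$ exceeds $R'e^{-4\delta}$. By (2.2) and the Hahn–Banach theorem, there are $x\in M$ and $f\in E^*$ with
$$|f|^*=1,\qquad f(y)=f(y')=f(k)=0,\qquad f(x)\ge R'(1-4\delta). \tag{3.4}$$

Let $g=\langle S\,\cdot\,,h\rangle\in\Gamma$. After multiplication by a unimodular scalar, we may assume $g(y'-y)\ge0$. Put $s=\sigma\sqrt\delta$.

The map $z\mapsto(z,\sigma Sz)$ embeds $(E,|\cdot|)$ isometrically in $(E,N_0)\oplus_2\ell_2$. Thus $f=f_0+\sigma\langle S\,\cdot\,,h_0\rangle$ with $N_0^*(f_0)^2+\|h_0\|_2^2=1$, and
$$(|f\pm sg|^*)^2\le N_0^*(f_0)^2+\|h_0\pm\sqrt\delta\,h\|_2^2.$$
The parallelogram law and the inequality $a\le(1+a^2)/2$ give
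$$|f+sg|^*+|f-sg|^*\le2+\delta. \tag{3.5}$$
Using the formula for the dual norm of $|\cdot|_{k,t}$, we obtain
$$\begin{aligned}2f(x)+s\,g(y'-y)&=(f+sg)(x-y)+(f-sg)(x-y')\\&\le R'\bigl(2+\delta+2st|g(k)|\bigr).\end{aligned} \tag{3.6}$$
By (3.4), $g(y'-y)\le R'(9\delta/s+2t|g(k)|)$. Since $\delta/s=t/j$, this is (3.3). □

**Theorem 3.2.** *For a typical norm on $E$, every nonexpansive $T:E\to E$ with compact increments is either condensing or of the form $Tx=\lambda x+b$ with $|\lambda|=1$. If $E^*$ is separable, then for a typical norm on $E$ the same holds on $E^*$.*

*Proof.* Let $\|\cdot\|\in\bigcap_{k,j}\mathcal O(k,j)$. Suppose that $T$ is not condensing, and choose a bounded set $M$ with $\chi(TM)\ge\chi(M)=r>0$.

Fix $k\in D$ and $j\in\mathbb N$, with the data of (3.2). The measure of noncompactness of $M$ in $|\cdot|$ is less than $re^\delta$. So finitely many $|\cdot|$-balls of radius $re^\delta$ cover $M$. One of them, with center $c$, contains a set $M'\subset M$ with $\chi(TM')\ge r$.

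For any $m\in E$, put $M_m=M'-c+m$. By (2.3), $\chi(TM_m)\ge r$. By (3.1) and (3.2),
$$\|x-m-\theta k\|\le re^{2\delta},\qquad x\in M_m,\ |\theta|\le rt. \tag{3.7}$$
Hence $TM_m$ lies in both balls of radius $R=re^{2\delta}$ about $T(m\pm\theta k)$. Lemma 3.1 gives
$$\bigl|g\bigl(T(m+\theta k)-T(m-\theta k)\bigr)\bigr|\le re^{3\delta}t\left(2|g(k)|+\frac9j\right) \tag{3.8}$$
for all $m\in E$, $|\theta|\le rt$ and $g\in\Gamma$.

Divide any segment $[y,y+k]$ into $\lceil1/(2rt)\rceil$ equal parts and add the estimates (3.8). This yields
$$|g(T(y+k)-Ty)|\le(1+2rt)e^{3\delta}\left(|g(k)|+\frac9{2j}\right).$$
As $j\to\infty$, both $t$ and $\delta$ tend to zero. Since $D$ is dense,
$$|g(Tx-Ty)|\le|g(x-y)|,\qquad x,y\in E,\ g\in\Gamma. \tag{3.9}$$
In particular, every vector orthogonal to $S(x-y)$ is orthogonal to $S(Tx-Ty)$. As $S$ is injective, $Tx-Ty$ is a multiple of $x-y$.

Write $Tx-T0=\lambda(x)x$ for $x\ne0$. If $x$ and $y$ are linearly independent, then $\lambda(x)x-\lambda(y)y$ can be a multiple of $x-y$ only if $\lambda(x)=\lambda(y)$. Dependent vectors can be compared with a third one. Thus $\lambda$ is constant. Nonexpansiveness and $\chi(TM)\ge\chi(M)$ force $|\lambda|=1$.

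If $E^*$ is separable, repeat the construction on $E^*$ with $Sf=(2^{-i}f(x_i))_i$, where $(x_i)$ is dense in the unit ball of $E$. When $N_0$ is a dual norm, so is $|\cdot|$, and the set (3.1) is weak* compact. Therefore each $\mathcal O(k,j)$ meets the dual norms in a relatively open dense set. This proves the last assertion. □

**Corollary 3.3.** *For a typical norm on $E$, with unit ball $B_E$, the following hold.*

(i) *Every nonexpansive $T\ne I$ with compact increments is demicompact.*

(ii) *Every bounded linear operator $L$ that is not a multiple of $I$ satisfies $\chi(LB_E)<\|L\|$.*

(iii) *Every linear isometry of $E$ into itself is a multiple of $I$, and every norm-one projection other than $I$ has finite rank.*

*Proof.* Condensing mappings are demicompact, and so is $x\mapsto\lambda x+b$ unless it is the identity. This gives (i). For (ii), apply Theorem 3.2 to $L/\|L\|$.

By (ii), a nonscalar linear contraction satisfies $\chi(L^nB_E)\le\chi(LB_E)^n\to0$. If $L$ is an isometry or a norm-one projection of infinite rank, then $L^nB_E$ contains the unit ball of an infinite-dimensional subspace, so $\chi(L^nB_E)\ge1/2$. This gives (iii). □

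**Theorem 3.4.** *For a typical norm on $E$ and every linear contraction $L$, there is a projection $P$ onto $\ker(I-L)$ such that*
$$\Bigl\|\frac1n\sum_{i=0}^{n-1}L^i-P\Bigr\|=O(1/n). \tag{3.10}$$
*For each $\eta\in(0,1)$ there is $q\in(0,1)$ such that*
$$\bigl\|((1-\eta)I+\eta L)^n-P\bigr\|=O(q^n). \tag{3.11}$$
*The projection $P$ has finite rank unless $L=I$. If $E^*$ is separable, then for a typical norm on $E$ the same holds for every linear contraction on $E^*$.*

*Proof.* We may assume $L\ne I$. On either space, Theorem 3.2 shows that $L$ is demicompact. Hence $\ker(I-L)$ is finite-dimensional. Also, no bounded sequence at distance one from this kernel satisfies $(I-L)x_n\to0$, so $Y=\operatorname{ran}(I-L)$ is closed.

We finish as in [22]. There is $K$ such that every $y\in Y$ equals $(I-L)x$ for some $x$ with $\|x\|\le K\|y\|$. The Cesàro means $A_n$ therefore have norm at most $2K/n$ on $Y$. For large $n$, the operator $I-A_n$ is invertible on $Y$. It is the product of $I-L$ and a polynomial in $L$, so $I-L$ is invertible on $Y$.

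The space is thus the direct sum of $\ker(I-L)$ and $Y$, and (3.10) holds for the associated projection. The spectrum of $L|_Y$, after complexification if necessary, is a compact subset of the closed unit disc that omits $1$. Hence $(1-\eta)I+\eta L$ has spectral radius less than one on $Y$, which proves (3.11). □

We next remove the assumption of compact increments in real superreflexive spaces. The following lemma replaces (2.3). It carries information from a three-dimensional set of almost fixed points along the whole direction $k$.

**Lemma 3.5.** *Let $|\cdot|$ be a uniformly convex equivalent norm, and let $k\in D$ and $t,\rho>0$. There is $\delta>0$ with the following property. Suppose that $d(\|\cdot\|,|\cdot|_{k,t})<\delta$, that $T:E\to E$ is $\|\cdot\|$-nonexpansive, and that*
$$\|T(c+u)-c-u\|\le\delta,\qquad u\in V,\ \|u\|\le\rho, \tag{3.12}$$
*for some $c\in E$ and some three-dimensional subspace $V$. Then*
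$$\operatorname{dist}_{\|\cdot\|}(T(c+k)-c,\mathbb Rk)\le\rho. \tag{3.13}$$

*Proof.* Let $q(x)=\min_{\theta\in\mathbb R}|x-\theta k|$, and let $\theta(x)$ be the unique minimizer. The function $\theta$ is continuous and odd. The seminorm $q$ induces a uniformly convex norm on $E/\mathbb Rk$, and $q\le|\cdot|_{k,t}\le|\cdot|$.

Choose an integer $n\ge(4/(t\rho))^2$ and put $h=\rho/(2\sqrt n)$. Then $1/n\le th/2$. Starting from $\varepsilon_n=\rho/2$, use uniform convexity to choose $0<\varepsilon_0\le\dots\le\varepsilon_n$ so that, for $i<n$,
$$\frac h2\le q(v)\le h,\quad q(v\pm w)\le q(v)+2\varepsilon_i\quad\Longrightarrow\quad q(w)\le\varepsilon_{i+1}. \tag{3.14}$$
Take $0<\delta\le\min\{1/2,\varepsilon_0/2\}$ with $(e^{2\delta}-1)h\le\varepsilon_0$.

Let $T$, $c$ and $V$ be as in the statement. Then $T$ is $e^{2\delta}$-Lipschitz for $|\cdot|_{k,t}$. By John's theorem, $V$ carries a Euclidean norm with $|v|\le|v|_2\le2|v|$. We prove by induction on $i=0,\dots,n$ that
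$$q\Bigl(T\bigl(c+u+\tfrac ink\bigr)-c-u\Bigr)\le\varepsilon_i\qquad\text{if }u\in V,\ |u|_2^2\le(n-i)h^2. \tag{3.15}$$
For $i=0$ we have $\|u\|\le e^\delta|u|_2\le\rho$, so (3.15) follows from (3.12).

Assume (3.15) for some $i<n$, and let $|u|_2^2\le(n-i-1)h^2$. The set $\{v\in V:v\perp u,\ |v|_2=h\}$ is symmetric and connected, since $\dim V=3$. So it contains a vector $v$ with $\theta(v)=0$. Then $q(v)=|v|\in[h/2,h]$. As $1/n\le t|v|$, (3.1) gives
$$\bigl|\pm v+\tfrac1nk\bigr|_{k,t}\le q(v). \tag{3.16}$$

Since $|u\pm v|_2^2\le(n-i)h^2$, the induction hypothesis applies to $u\pm v$. Put $w=T(c+u+\frac{i+1}nk)-c-u$. Comparing the image of $c+u+\frac{i+1}nk$ with the images of $c+u\pm v+\frac ink$, we get from (3.16)
$$q(w\mp v)\le e^{2\delta}q(v)+\varepsilon_i\le q(v)+2\varepsilon_i.$$
Now (3.14) gives $q(w)\le\varepsilon_{i+1}$, completing the induction.

For $i=n$ and $u=0$ we obtain $q(T(c+k)-c)\le\rho/2$. Since $\|\cdot\|\le2|\cdot|$, (3.13) follows. □

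**Theorem 3.6.** *Let $E$ be a real separable superreflexive space. A typical norm on $E$ is uniformly convex and uniformly smooth, and makes every nonexpansive $T:E\to E$ other than the identity demicompact.*

*Proof.* For $k\in D$ and $j\in\mathbb N$, take the union of the open balls about the norms $|\cdot|_{k,t}$ supplied by Lemma 3.5 with $\rho=1/j$. Here $|\cdot|$ ranges over the uniformly convex norms and $t>0$. By Lemma 2.1, this union is open and dense. Thus a typical norm belongs to all these unions and is uniformly convex and uniformly smooth. Fix such a norm.

Suppose that $T$ is nonexpansive and not demicompact. Then there is a sequence with
$$x_n-Tx_n\to0,\qquad x_n\rightharpoonup p,\qquad\inf_{n\ne m}\|x_n-x_m\|>0.$$
By Lemma 2.6(i), $Tp=p$.

Let $\widetilde E\supset E$ be the ultrapower along a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\widetilde T[z_n]=[Tz_n]$. Since $\widetilde E$ is uniformly convex, $F=\operatorname{Fix}(\widetilde T)$ is convex. It contains the infinite bounded separated set of points $a_i=[(x_{n+i})_n]$, $i\ge0$, so its affine dimension is infinite. Note also that $a_0\notin E$.

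We claim that
$$\widetilde T(a+k)-a\in[-1,1]\,k,\qquad a\in F,\ k\in E. \tag{3.17}$$
First let $k\in D$, and let $a=[c_n]$ be the center of a three-dimensional ball of radius $2\rho_0$ contained in $F$. Choose representatives of a basis of its direction space, and let $V_n$ be the span of their $n$th terms. By compactness of bounded sets of coefficients, $\dim V_n=3$ for $\mathcal U$-almost all $n$, and
$$\lim_{\mathcal U}\ \sup\{\|T(c_n+u)-c_n-u\|:u\in V_n,\ \|u\|\le\rho_0\}=0.$$
For every $j\ge1/\rho_0$, Lemma 3.5 now gives $\operatorname{dist}(\widetilde T(a+k)-a,\mathbb Rk)\le1/j$. So $\widetilde T(a+k)-a=\mu k$, and $|\mu|\le1$ by nonexpansiveness.

Every point of $F$ is a vertex of a nondegenerate tetrahedron in $F$, so such centers are dense in $F$. Since $D$ is dense in $E$, (3.17) follows by continuity.

Taking $a=p$ shows that $Tx-p\in[-1,1](x-p)$ for all $x\in E$. This property passes to $\widetilde T$. Combining it with (3.17) for $a=a_0$, we find for each $k\in E$ scalars $\lambda,\mu$ with
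$$p+\lambda(a_0+k-p)=\widetilde T(a_0+k)=a_0+\mu k. \tag{3.18}$$
As $a_0\notin E$, we must have $\lambda=1$. Thus $\widetilde T(a_0+k)=a_0+k$, and $T(x_n+k)-(x_n+k)\to0$ along a subsequence. Lemma 2.6(i) gives $T(p+k)=p+k$. Since $k$ was arbitrary, $T=I$. □

We turn to the iterations, under the following assumptions.

(H1) $E$ is real and carries a norm satisfying the conclusions of Lemma 2.1 and Theorem 3.2, and also of Theorem 3.6 if $E$ is superreflexive. A typical norm does so.

(H2) $U:E\to E$ is nonexpansive and has a bounded orbit.

(H3) $U$ has compact increments, or $E$ is superreflexive.

Under these assumptions, $U$ is the identity or is demicompact. A nonexpansive self-mapping $T$ of a nonexpansive retract $C$ is treated by taking $U=TQ_C$, as in [1].

**Algorithm 3.7.** Given $x_0\in E$, define
$$x_{n+1}=(1-\eta_n)x_n+\eta_nUx_n,\qquad n\ge0, \tag{3.19}$$
where $\eta_n\ge0$, $\sup\eta_n<1$ and $\sum\eta_n=\infty$.

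**Theorem 3.8.** *Under (H1)–(H3), $U$ has a fixed point, and (3.19) converges strongly to a fixed point. If $E$ is superreflexive, the Cesàro means of every orbit of $U$ also converge strongly.*

*Proof.* We may assume $U\ne I$. Let $\{U^nx\}$ be bounded. For large $R$, the set $\{y:\limsup_n\|y-U^nx\|\le R\}$ is nonempty, bounded, closed, convex and invariant. By the contraction principle it contains a sequence with $y_n-Uy_n\to0$. Demicompactness gives a fixed point.

For every fixed point $p$, the sequence $\|x_n-p\|$ is nonincreasing. By Lemma 2.3 and demicompactness, a subsequence of $\{x_n\}$ converges to a fixed point. Hence the whole sequence does.

In the superreflexive case, Lemma 2.6(ii) and demicompactness show that the Cesàro means are weakly convergent and relatively compact. They therefore converge strongly. □

The next scheme has the form studied in [1]. Its convergence is well understood in uniformly smooth spaces. The point here is that $E$ need not be reflexive.

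**Algorithm 3.9.** Let $A$ be a bounded linear operator with $\langle Ax,Jx\rangle\ge\gamma\|x\|^2$, and let $\vartheta:E\to E$ be $\kappa$-Lipschitz, where $0\le\kappa<\gamma$. Given $x_0\in E$, define
$$x_{n+1}=\alpha_n\vartheta(x_n)+[(1-\eta)I-\alpha_nA]x_n+\eta Ux_n,\qquad n\ge0, \tag{3.20}$$
where $0<\eta<1$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 3.10.** *Under (H1)–(H3), $\operatorname{Fix}(U)$ is a sunny nonexpansive retract of $E$. The sequence (3.20) converges strongly to the unique $x^\dagger\in\operatorname{Fix}(U)$ satisfying*
$$\langle(A-\vartheta)x^\dagger,J(p-x^\dagger)\rangle\ge0,\qquad p\in\operatorname{Fix}(U). \tag{3.21}$$

*Proof.* If $U=I$, put $Q=I$. Otherwise fix $x\in E$ and let $z_s=sx+(1-s)Uz_s$ for $0<s<1$. Accretivity of $I-U$ gives $\langle x-z_s,J(p-z_s)\rangle\le0$ for every fixed point $p$. So $\{z_s\}$ is bounded, and $z_s-Uz_s\to0$ as $s\to0$.

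By demicompactness there is a cluster point $z\in\operatorname{Fix}(U)$, and $\langle x-z,J(p-z)\rangle\le0$ for all fixed points $p$. If $z'$ corresponds in this way to $x'$, then
$$\|z-z'\|^2\le\langle x-x',J(z-z')\rangle.$$
Thus $Qx=z$ defines a nonexpansive retraction, which is sunny by (2.4).

Put $G=A-\vartheta$. For $\beta>0$ we have $\|(I+\beta A)y\|\ge(1+\beta\gamma)\|y\|$. Applying this to $y=(I-\beta A)x$ gives
$$\|I-\beta A\|\le\frac{1+\beta^2\|A\|^2}{1+\beta\gamma}.$$
Hence we can fix small $\beta,c>0$ such that $I-\beta G$ is $(1-c\beta)$-Lipschitz. Inequality (3.21) is equivalent to $x^\dagger=Q(I-\beta G)x^\dagger$, so it has exactly one solution.

The remaining steps follow the pattern of [1]. We have $x_{n+1}=W_nx_n$, where
$$W_n=\Bigl(1-\eta-\frac{\alpha_n}\beta\Bigr)I+\frac{\alpha_n}\beta(I-\beta G)+\eta U.$$
For large $n$, the mapping $W_n$ is $(1-c\alpha_n)$-Lipschitz. Also $W_nx^\dagger=x^\dagger-\alpha_nGx^\dagger$. It follows that $\{x_n\}$ is bounded and that, for large $n$,
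$$\|x_{n+1}-x^\dagger\|^2\le(1-c\alpha_n)\|x_n-x^\dagger\|^2-2\alpha_n\langle Gx^\dagger,J(x_{n+1}-x^\dagger)\rangle. \tag{3.22}$$

Lemma 2.4 with $u_n=Ux_n-(\alpha_n/\eta)Gx_n$ gives $x_n-Ux_n\to0$. If $U\ne I$, then $\{x_n\}$ is relatively compact and its cluster points are fixed. By (3.21),
$$\liminf_n\langle Gx^\dagger,J(x_n-x^\dagger)\rangle\ge0.$$
If $U=I$, the same holds because $Gx^\dagger=0$. Lemma 2.5 applied to (3.22) completes the proof. □

In the superreflexive case, the anchor can also be removed for the class of mappings considered in [1]. A mapping $T:C\to C$ is a $\lambda$-strict pseudocontraction, $\lambda>0$, if
$$\langle(I-T)x-(I-T)y,J(x-y)\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C. \tag{3.23}$$
Let $\rho_E$ denote the modulus of smoothness of $E$.

**Algorithm 3.11.** Given $x_0\in C$, define
$$x_{n+1}=(1-\eta_n)x_n+\eta_nTx_n,\qquad n\ge0, \tag{3.24}$$
where $\eta_n\in[0,1]$, $\sum\eta_n=\infty$ and $\sum\rho_E(\eta_n/\lambda)<\infty$. Such sequences exist in every uniformly smooth space.

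**Corollary 3.12.** *Let $E$ be superreflexive and satisfy (H1). Let $C$ be a nonexpansive retract of $E$, and let $T:C\to C$ be a $\lambda$-strict pseudocontraction with a fixed point. Then (3.24) converges strongly to a fixed point of $T$.*

*Proof.* We may assume that $T$ is not the identity of $C$. By (3.23), $I-T$ is accretive and $1/\lambda$-Lipschitz. Fix $0<\beta<\lambda$. For $x\in C$, the contraction principle gives a unique $Rx\in C$ with $Rx=(x+\beta TRx)/(1+\beta)$.

Accretivity shows that $R$ is nonexpansive and that $\|x-Rx\|\le\beta\|x-Tx\|$. Since $RQ_C\ne I$, Theorem 3.6 shows that $RQ_C$, and hence $T$, is demicompact.

Let $p\in\operatorname{Fix}(T)$. We may assume that $x_n\ne p$ for all $n$. The definition of $\rho_E$ and (3.23) give
$$\|x_{n+1}-p\|\le\bigl(1+2\rho_E(\eta_n/\lambda)\bigr)\|x_n-p\|-\lambda\eta_n\frac{\|x_n-Tx_n\|^2}{\|x_n-p\|}. \tag{3.25}$$
Hence $\lim\|x_n-p\|$ exists for every fixed point $p$, and $\sum\eta_n\|x_n-Tx_n\|^2<\infty$. So $x_n-Tx_n\to0$ along a subsequence. A further subsequence converges to a fixed point, and therefore the whole sequence does. □

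Finally, two hypotheses of Theorem 3.2 cannot be omitted, whatever norm is chosen.

**Proposition 3.13.** (i) *On every Banach space containing an isomorphic copy of $\ell_1$, there is a nonexpansive self-mapping with a fixed point and an orbit that is not relatively compact. It is neither condensing nor of the form $\lambda I+b$.*

(ii) *On every nonseparable reflexive space, there is a nonscalar linear contraction that is not condensing.*

*Proof.* (i) James's distortion theorem, in the form given in [23], supplies vectors with $1-2^{-n}\le\|e_n\|\le1$ and $\|e_n-e_m\|\ge2-2^{-n}$ for $n<m$. Put $r_1=1$, $r_{n+1}=r_n(1-2^{-n})$ and $y_n=r_ne_n$. Then $\inf r_n>0$, and for $n<m$,
$$\|y_n-y_m\|\ge r_n(2-2^{-n})-(r_n-r_m)\ge r_{n+1}+r_{m+1}.$$
The open balls of radii $r_{n+1}$ about the points $y_n$ are therefore disjoint, and none contains $0$. Define
$$Tx=\sum_n\max\{r_{n+1}-\|x-y_n\|,0\}\,e_{n+1}.$$
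If $x$ and $x'$ lie in different balls, with indices $n$ and $m$, then
$$\|Tx-Tx'\|\le r_{n+1}+r_{m+1}-\|x-y_n\|-\|x'-y_m\|\le\|x-x'\|.$$
In all other cases at most one summand is involved. Thus $T$ is nonexpansive, $T0=0$ and $Ty_n=y_{n+1}$.

This orbit is bounded and separated. On the other hand, bounded orbits of condensing mappings and of mappings $\lambda I+b$ are relatively compact.

(ii) By [24], there is a norm-one projection onto a separable infinite-dimensional subspace. It fixes the unit ball of that subspace. □
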